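# Quantum Equilibria That Beat Every Pauli Equilibrium

Claude

*Autonomous unpublished manuscript*

**Introduction.**

In the model of Eisert, Wilkens and Lewenstein ([EWL], [EW]), the players of a game $\mathbf G$ report their moves by applying unitary operators to the two halves of a maximally entangled state. The result is a much larger game $\mathbf G^Q$.

Part of this enlargement is classical. If both players use only Pauli matrices, then each is in effect naming an outcome of $\mathbf G$, and the referee is adding the two names. We call the equilibria of this finite game *Pauli equilibria*. They are all equilibria of $\mathbf G^Q$. Uniform randomization is always one of them. It gives each player the average of his payoffs, which is the least that any equilibrium can give.

Landsburg [L] identified the strategies of a two-by-two quantum game with the unit quaternions, and sorted the equilibria of generic games into five types. The Pauli matrices are his $1,i,j,k$, and they dominate his list: all the equilibria with supports of size one, three or four are equivalent to Pauli equilibria. So are the equilibria of the quantum Prisoner's Dilemma found in [BK2]. This suggests a question. Call $\mathbf G$ *rigid* if uniform randomization is its only Pauli equilibrium. *Can the players of a rigid game beat the average in a quantum equilibrium?*

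We answer this for $n\times n$ games, with a referee who measures in the generalized Bell basis.

1) If $n=2$, they cannot.

2) If $n\ge4$, both can get almost their maximum payoffs. For each $\varepsilon>0$ there is a nonempty open set of rigid games, with payoffs between 0 and 1, in which the Pauli equilibrium pays each player less than $3/n+\varepsilon$ while another equilibrium of $\mathbf G^Q$ pays each more than $1-\varepsilon$.

3) If $n=3$, then on a nonempty open set of rigid games both can get almost halfway from the average to the maximum.

4) If the players may opt out of the protocol and return particles of their own, then for every $n\ge3$ both can get almost all the way to the maximum, again on a nonempty open set of rigid games.

Van Enk and Pike [EP] objected that the EWL solution of the Prisoner's Dilemma can be imitated by enlarging the classical game. Our question fixes the enlargement that the protocol itself supplies and asks what lies beyond it. Bolonek-Lasoń [B] extended the model to $n$ strategies and showed that maximal entanglement leaves only trivial pure equilibria. The maximally entangling protocols are described in [BK1], which leaves their mixed equilibria for later work. We know of no earlier separation of those equilibria from the Pauli ones. Quantum advantages are known in games of private information ([DL], [WSW]), but our players have no private information.

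Section 1 sets up the model and disposes of $n=2$. Section 2 shows how to recognize rigid games. Section 3 proves the main theorem (3.1), which is statement 2). Section 4 proves 3) and 4) and gives an explicit three-by-three example. Section 5 records the limits of these results.

**1. The Model with $n$ Strategies.**

Let $\mathbf G$ be a two-player game with strategy sets $\mathbf Z_n$ and payoff functions $P_1,P_2:\mathbf Z_n^2\to\mathbf R$. We regard $\mathbf G$ as a point of $\mathbf R^{2n^2}$ and write $\overline P_i$ for the average of $P_i$. Put $\omega=e^{2\pi i/n}$ and $\tau=\frac1n\operatorname{tr}$, and define operators on $\mathbf C^n$ by
$$X|j\rangle=|j+1\rangle,\qquad Z|j\rangle=\omega^j|j\rangle .$$
The *Pauli matrices* $X^aZ^b$ are an orthonormal basis for the inner product $\tau(A^*B)$.

As in [L], we call the players' particles pennies. A matrix $W$ with $\tau(W^*W)=1$ stands for the state $n^{-1/2}\sum W_{jk}|j\rangle\otimes|k\rangle$ of the two pennies. The referee prepares $W=I$. Player One applies a unitary $U$ and Player Two applies the transpose of a unitary $V$, producing $W=UV$. The referee then observes the outcome $(a,b)$ with probability $|\tau((X^aZ^b)^*W)|^2$ and pays accordingly.

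This defines $\mathbf G^Q$. The moves $U=X^a$, $V=Z^b$ reproduce $\mathbf G$, and for $n=2$ we recover [L, 1.2] up to relabeling. "Equilibrium" will mean Nash equilibrium in mixed strategies.

Each character $\chi$ of $\mathbf Z_n^2$ comes from a Pauli matrix $A$ by the rule $A(X^aZ^b)A^*=\chi(a,b)X^aZ^b$. The matrices $Z$, $X^{-1}$ and $ZX^{-1}$ give $\omega^a$, $\omega^b$ and $\omega^{a+b}$. Expanding $W$ in the Pauli basis shows that the expected value of $\chi$ at the outcome is
$$E\chi=\tau(W^*AWA^*).\tag{1.0.1}$$

**Definition 1.1.** Let $P_1,P_2$ be real functions on a finite abelian group. In their *addition game*, the players choose elements $p$ and $q$ and receive $P_1(p+q)$ and $P_2(p+q)$. The pair $(P_1,P_2)$ is *rigid* if the only equilibrium has both players choosing uniformly. A *Pauli equilibrium* of $\mathbf G$ is an equilibrium of its addition game on $\mathbf Z_n^2$.

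Multiplying $W$ by a Pauli matrix on either side translates the outcome, as in superdense coding [BW]. So the addition game is the restriction of $\mathbf G^Q$ to Pauli matrices. Against a Pauli matrix, the unitary $\sum u_{ab}X^aZ^b$ has the same effect as the mixture with weights $|u_{ab}|^2$. Hence every Pauli equilibrium is an equilibrium of $\mathbf G^Q$.

A player who applies a uniformly random Pauli matrix makes the outcome uniform. So every equilibrium pays Player $i$ at least $\overline P_i$; for $n=2$ this is [L, 4.1].

**Definition 1.2.** If $P_1$ and $P_2$ are nonconstant, the *efficiency* of an equilibrium with payoffs $v_1,v_2$ is
$$\min_{i}\ \frac{v_i-\overline P_i}{\max P_i-\overline P_i}.$$

**Definition 1.3.** In the game $\mathbf G^+$, each player may apply any quantum channel to his penny. In particular, he may replace it with a penny of his own.

**Proposition 1.4.** *If $n=2$ and $\mathbf G$ is rigid, then the outcome of every equilibrium of $\mathbf G^Q$ or $\mathbf G^+$ is uniformly distributed.*

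**Proof.** Write $P_1=\overline P_1+\sum x_\chi\chi$ and $P_2=\overline P_2+\sum y_\chi\chi$, summing over the three nontrivial characters. If $x_\chi y_\chi\ge0$, choose a sign $\sigma$ with $\sigma x_\chi,\sigma y_\chi\ge0$. The uniform distributions on $\{\chi=\sigma\}$ and $\{\chi=1\}$ then form a Pauli equilibrium. So rigidity forces $x_\chi y_\chi<0$ for all three characters.

In a quantum equilibrium put $m_\chi=E\chi$. By translating the outcome, either player can reverse the signs of any two of the $m_\chi$. So any two of the numbers $x_\chi m_\chi$ have a nonnegative sum, and likewise for the $y_\chi m_\chi$. If one $x_\chi m_\chi$ were negative, the other two would be positive, and two of the $y_\chi m_\chi$ would be negative. Thus all $x_\chi m_\chi\ge0$, and similarly all $y_\chi m_\chi\ge0$. Hence all $m_\chi=0$. ∎

**2. Rigid Games.**

This section is classical. Addition games on cyclic groups have circulant payoff matrices; see [GK] for related results. The *spectrum* of a function will mean the set of nontrivial characters at which its Fourier coefficient is nonzero.

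**Lemma 2.1.** *In a rigid pair, both spectra contain every nontrivial character. The rigid pairs form an open set.*

**Proof.** If $\chi$ is missing from one player's spectrum, we can add a small multiple of $\operatorname{Re}\chi$ to his opponent's uniform strategy and still have an equilibrium. This proves the first claim.

When no character is missing, an equilibrium with full supports is uniform, because both players must be indifferent among all their moves. Limits of equilibria are equilibria, so for pairs near a rigid pair every equilibrium is nearly uniform. It therefore has full supports and is uniform. ∎

**Lemma 2.2.** *Suppose $P_1$ and $P_2$ have the same spectrum $\Sigma$, and that in every equilibrium of the addition game the spectra of both strategies are disjoint from $\Sigma$. Then $(P_1,P_2)$ is a limit of rigid pairs.*

**Proof.** Write a mixed strategy as $\mu=u+\mu'+\mu''$. Here $u$ is uniform, $\mu'$ is in the span of $\Sigma$, and $\mu''$ is in the space $S$ of real functions spanned by the other nontrivial characters. Let $w$ be the sum of those other characters. The form $Q(\mu,\nu)=\sum w(p+q)\mu(p)\nu(q)$ depends only on $\mu''$ and $\nu''$, and it is nondegenerate on $S$.

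Let $(\mu,\nu)$ be any equilibrium for $(P_1+\eta w,P_2-\eta w)$, with $\eta>0$. By hypothesis $\mu',\nu'\to0$ as $\eta\to0$. So for small $\eta$, either player can replace his $S$-component by any sufficiently small $\xi\in S$, without affecting the expected values of $P_1$ and $P_2$. Therefore
$$Q(\xi,\nu'')\le Q(\mu'',\nu'')\le Q(\mu'',\xi).$$
Taking $\xi=0$ shows that the middle term vanishes. Taking $\pm\xi$ then gives $\mu''=\nu''=0$. Thus $\mu$ and $\nu$ have full supports for small $\eta$. No character is missing from the perturbed spectra, so both are uniform. ∎

Let $\mathbf 1_0$ be the indicator function of $0\in\mathbf Z_n$. Let $g_{\ell,\delta}$ take the values $1-\ell,\ 1,\ 1+\delta$ at $-1,0,1$ and vanish elsewhere.

**Lemma 2.3.** *If $n\ge4$, $0<\ell<1$ and $\delta>0$, then $(g_{\ell,\delta},\mathbf 1_0)$ is rigid.*

**Proof.** In an equilibrium, let $\mu$ be the distribution of $p$ and $\nu$ that of $-q$. Player Two wants to match Player One, so $\operatorname{supp}\nu\subset\operatorname{supp}\mu$, as in the imitation games of [MT]. Player One's payoff from $p$ is
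$$v(p)=(1+\delta)\nu(p-1)+\nu(p)+(1-\ell)\nu(p+1).$$
If $\nu(p)>0=\nu(p-1)$, then
$$v(p+1)-v(p)=\delta\nu(p)+\ell\nu(p+1)+(1-\ell)\nu(p+2)>0,$$
which contradicts $\mu(p)>0$. So $\nu$ has full support. Hence $\mu$ is uniform and $v$ is constant.

The expression $(1+\delta)x+1+(1-\ell)\bar x$ has no zero on the unit circle, since it is real only at $x=\pm1$ and is nonzero there. So $\nu$ is uniform too. ∎

Say that two angles *straddle* if they lie strictly on opposite sides of an odd multiple of $\pi/n$, each at distance less than $\pi/n$ from it.

**Lemma 2.4.** *Let $n\ge3$, and let $s,t$ be nonzero complex numbers such that $\alpha=\arg s$ and $\beta=-\arg t$ straddle. In every equilibrium of the addition game on $\mathbf Z_n$ with payoffs $\operatorname{Re}(\bar s\,\omega^j)$ and $\operatorname{Re}(t\,\omega^j)$, we have $E\omega^p=E\omega^q=0$.*

**Proof.** After translating and perhaps exchanging the players, we may assume that the odd multiple is $-\pi/n$ and that $\alpha<-\pi/n<\beta$.

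If $E\omega^q$ is nonzero, with argument $\theta_2$, then Player One's best responses are the one or two adjacent values of $p$ for which $2\pi p/n+\theta_2$ is within $\pi/n$ of $\alpha$ modulo $2\pi$. So $E\omega^p$ is nonzero, with some argument $\theta_1$. The same holds with the players reversed. Suppose then that both expectations are nonzero.

Measure moves as real angles, and write the endpoints of the supports as $p_-\le\theta_1\le p_+$ and $q_-\le\theta_2\le q_+$. Choose these lifts so that $|p_\pm+\theta_2-\alpha|\le\pi/n$. Player Two's optimality gives $|\theta_1+q_\pm-\beta-2\pi k|\le\pi/n$ for some integer $k$. Then $\theta_1+\theta_2$ is within $\pi/n$ of both $\alpha$ and $\beta+2\pi k$, so $k=0$. Therefore
$$-\frac{2\pi}n<\beta-\frac\pi n\le\theta_1+q_-\le p_++q_-\le p_++\theta_2\le\alpha+\frac\pi n<0 .$$
This is impossible, because $p_++q_-$ is a multiple of $2\pi/n$. ∎

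**Remark 2.5.** Suppose each $P_i$ is a function of $a$ plus a function of $b$. Then the marginals of a Pauli equilibrium are equilibria of the two resulting addition games on $\mathbf Z_n$. The same holds with the coordinates $(a,a+b)$ in place of $(a,b)$.

**3. Nearly Efficient Equilibria.**

**Theorem 3.1.** *Let $n\ge4$ and $\varepsilon>0$. There is a nonempty open set of $n\times n$ games $\mathbf G$ such that:*

*a) All payoffs lie between 0 and 1, with $\overline P_1<3/n+\varepsilon$ and $\overline P_2<1/n+\varepsilon$.*

*b) $\mathbf G$ is rigid.*

*c) $\mathbf G^Q$ has an equilibrium that pays each player more than $1-\varepsilon$. In it, each player chooses uniformly among $n$ orthogonal unitaries.*

In Lemma 2.3 both players do well at $a=0$, but Player One's slight preference for $a=1$ starts an endless chase. We will add a small term in $a+b$, chosen so that it only starts a second chase in the addition game. In the quantum game this term rewards superposition. Player One can superpose cheaply only around $a=0$, the middle of his three good outcomes, and this holds him in place.

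**Proof.** The proof occupies the rest of this section.

Let $T$ be the group of diagonal unitaries and let $M=U(n)/T$. From now on the pair $(U,V)$ stands for the following strategies: Player One chooses uniformly among the $UZ^j$, and Player Two among the $Z^jV^*$. Averaging (1.0.1) gives
$$E\chi=\frac1n\sum_l\,(U^*AU)_{ll}\,\overline{(V^*AV)_{ll}}.\tag{3.1.1}$$
The same formula holds if one player uses the pure strategy $U$ or $V^*$ instead. So in every game the payoffs are smooth functions on $M\times M$, and mutual best responses in $M$ form an equilibrium of $\mathbf G^Q$. The payoffs do not change when $U$ and $V$ are both conjugated by $X$.

Put $Y=ZX^{-1}$ and
$$m_U(a)=\frac1n\sum_j|U_{j+a,j}|^2,\qquad y_U=\tau(Z^{-1}U^*YU).$$
For $c:\mathbf Z_n\to\mathbf R$ and $d\in\mathbf C$, define a function on $M$ by
$$F_{c,d}(U)=\sum_a c(a)m_U(a)+\operatorname{Re}(\bar d\,y_U).$$

Suppose $V$ is circulant, that is, commutes with $X$. Then $(V^*Z^rV)_{ll}=\omega^{rl}(V^*Z^rV)_{00}$ and $(V^*YV)_{ll}=\omega^ly_V$. By (3.1.1), the coordinate $a$ is distributed as the difference of independent draws from $m_U$ and $m_V$, and $E\omega^{a+b}=y_U\overline{y_V}$. The same holds if $U$ is circulant instead. So in the game
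$$P_1=g(a)+\operatorname{Re}(\bar s\,\omega^{a+b}),\qquad P_2=g'(-a)+\operatorname{Re}(t\,\omega^{a+b}),\tag{3.1.2}$$
the players' payoffs against circulant opponents are
$$F_{g*m_V,\;sy_V}(U)\qquad\text{and}\qquad F_{g'*m_U,\;ty_U}(V),\tag{3.1.3}$$
where $*$ denotes convolution.

Let $\mathcal C$ be the open convex cone of functions $c$ with $2c(0)>c(a)+c(-a)$ for all $a\ne0$. For $c\in\mathcal C$ put
$$\gamma(c)=\frac{1-\cos(2\pi/n)}{2c(0)-c(1)-c(-1)}>0 .$$

**Lemma 3.2.** *For $c$ in a compact subset of $\mathcal C$ and $d$ small, $F_{c,d}$ has a unique critical point in a fixed neighborhood of $T\in M$. It is nondegenerate, is the maximum on that neighborhood, and is represented by a circulant $U(c,d)$ that is real analytic in $(c,d)$. Write $h(c,d)$, $m(c,d)$ and $y(c,d)$ for the values there of $F_{c,d}$, $m_U$ and $y_U$. Then:*

*a) $h=c(0)+\frac12\gamma(c)|d|^2+O(|d|^3)$ and $y=2\,\partial h/\partial\bar d=\gamma(c)d+O(|d|^2)$.*

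*b) $m=\mathbf 1_0+O(|d|^2)$. Its masses at $1$ and $-1$ differ by $O(|d|^3)$, and its mass outside $\{-1,0,1\}$ is $O(|d|^3)$.*

*c) $m(c,\omega d)=m(c,d)$.*

**Proof.** Use the chart $U=e^{iK}$, where $K$ is Hermitian with zero diagonal. Then
$$F_{c,0}=c(0)-\frac1n\sum_{j<l}\big(2c(0)-c(j-l)-c(l-j)\big)|K_{jl}|^2+O(\|K\|^3).$$
The Hessian is negative definite, so the implicit function theorem gives the critical point. Conjugation by $X$ preserves $F_{c,d}$, so by uniqueness the critical $K$ is circulant. Conjugation by $Z$ preserves $m_U$ and multiplies $y_U$ by $\omega$, which gives c).

Write $K=\sum_{a\ne0}k_aX^a$, with $k_{-a}=\overline{k_a}$, and put $\sigma=i(1-\bar\omega)$. Then $y_U=\sigma k_1+O(\|K\|^2)$, and $m_U(a)=|k_a|^2+O(\|K\|^3)$ for $a\ne0$. At the critical point, therefore,
$$k_1=\frac{\bar\sigma d}{2\,(2c(0)-c(1)-c(-1))}+O(|d|^2),$$
and $k_a=O(|d|^2)$ for $a\neq\pm1$. This gives b) and the expansions in a). The identity $y=2\,\partial h/\partial\bar d$ holds because $h$ is a critical value. ∎

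To first order $y$ has the same argument as $d$. We need to know that this is not exactly true, and by analyticity one example will be enough. Let $c_*(a)=\cos(2\pi a/n)$ and write $d=\kappa e^{i\psi}$. The error terms below are analytic in $(\kappa,\psi)$ and may be differentiated.

**Lemma 3.3.** *There are a real analytic function $r$, with real values and $r(0)>0$, and a real constant $\rho\ne0$, such that*
$$y(c_*,d)/d=r(\kappa)+\rho\,\kappa^{n-2}e^{-in\psi}+O(\kappa^n).$$

**Proof.** The vectors $v_p=\sum_j\omega^{pj}|j\rangle$ satisfy $Zv_p=v_{p+1}$ and $X^{-1}v_p=\omega^pv_p$. For circulant $U$ near $I$, write $Uv_p=e^{-i\xi_p}v_p$ and $\phi_p=\xi_{p+1}-\xi_p$. Then
$$F_{c_*,d}(U)=\frac1n\sum_p\operatorname{Re}\big((1+\bar d\omega^p)e^{i\phi_p}\big),$$
and the only constraint on the small angles $\phi_p$ is $\sum\phi_p=0$.

Without the constraint, the maximum is at $\phi_p=-\arg(1+\bar d\omega^p)$. These angles have sum $-\arg(1-(-\bar d)^n)=O(\kappa^n)$, so subtracting their mean costs only $O(\kappa^{2n})$. Hence, up to $O(\kappa^{2n})$, the value $h(c_*,d)$ equals
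$$\frac1n\sum_p|1+\bar d\omega^p|=\sum_{j\equiv l\ (\mathrm{mod}\ n)}\binom{1/2}{j}\binom{1/2}{l}\bar d^{\,j}d^{\,l}.$$
Apply $2\,\partial/\partial\bar d$ and divide by $d$. The terms with $j=l$ give $r$, with $r(0)=\frac12$. The term $(j,l)=(n,0)$ gives $\rho=2n\binom{1/2}{n}\ne0$. The rest is $O(\kappa^n)$. ∎

**Construction 3.4.** We now choose the strategies first and the game afterward. Fix $\ell\in(0,1)$ and put $g_0=g_{\ell,0}$. Let $\mathcal B$ be a bounded convex open set, with closure in $\mathcal C$, that contains $g_0$, $\mathbf 1_0$ and $c_*$.

For $g,g'\in\mathcal B$ and $|d|,|d'|$ less than a small constant $\kappa_0$, the equations
$$c=g*m(c',d'),\qquad c'=g'*m(c,d)\tag{3.4.1}$$
have a unique solution $(c,c')$ near $(g,g')$, and it is analytic. This follows from the implicit function theorem, since $m(\cdot,0)=\mathbf 1_0$. Put $y=y(c,d)$ and $y'=y(c',d')$.

Call $(g,g',d,d')$ a *datum* if $d$ and $d'$ are also nonzero. To a datum we attach the game (3.1.2) with
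$$s=d/y',\qquad t=d'/y .$$
By (3.1.3), at the pair $\big(U(c,d),U(c',d')\big)$ the players of this game face the functions $F_{c,d}$ and $F_{c',d'}$. So each is at a local maximum.

Write $d'=\kappa'e^{i\psi'}$. The ratios $y/d$ and $y'/d'$ are analytic in $(g,g',\kappa,\psi,\kappa',\psi')$, even where $\kappa$ or $\kappa'$ vanishes. They equal $\gamma(c)$ at $\kappa=0$ and $\gamma(c')$ at $\kappa'=0$, respectively. The angles of Lemma 2.4 are
$$\alpha=\psi-\psi'-\arg(y'/d'),\qquad\beta=\psi-\psi'+\arg(y/d).\tag{3.4.2}$$
We take $\kappa_0$ so small that both ratios are nonzero, both have argument less than $\pi/2n$ in absolute value, and $\partial\beta/\partial\psi'<-\frac12$.

**Lemma 3.5.** *For a dense set of data, the map $(d,d')\mapsto(s,t)$, with $g$ and $g'$ fixed, has invertible real derivative.*

**Proof.** The data form a connected set and the Jacobian is analytic, so we need only one point where it is nonzero. Take $g=c_*$ and $g'=\mathbf 1_0$. Use the local coordinates $(d,\log d')$ on the source and $(1/st,\log t)$ on the target.

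Let $\kappa'\to0$ with $d$ fixed. The derivative of $\log t$ with respect to $\log d'$ tends to the identity, and its derivative with respect to $d$ stays bounded. The derivative of $1/st=(y/d)(y'/d')$ with respect to $\log d'$ tends to zero. Its derivative with respect to $d$ tends to that of
$$N(d)=\frac{y(c_*,d)}{d}\;\gamma\big(m(c_*,d)\big).$$
So it is enough to find a small $d\ne0$ at which $N$ has invertible derivative.

The second factor of $N$ is positive, analytic and invariant under $d\mapsto\omega d$. It is therefore a function of $\kappa$ up to $O(\kappa^n)$. By Lemma 3.3,
$$N=r_1(\kappa)+\rho_1\kappa^{n-2}e^{-in\psi}+O(\kappa^n),$$
where $r_1$ and $\rho_1\ne0$ are real. For at least one choice of sign, the derivative of $r_1\pm\rho_1\kappa^{n-2}$ has a nonzero term of degree at most $n-3$. Choose $\psi$ so that $e^{-in\psi}$ is that sign. Then the leading term of $\partial N/\partial\kappa$ is real and nonzero, while the leading term of $\partial N/\partial\psi$ is imaginary and nonzero. The two derivatives are independent over $\mathbf R$ for small $\kappa>0$. ∎

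**Lemma 3.6.** *There is a nonempty open set of data for which:*

*a) $U(c,d)$ and $U(c',d')$ are the unique global maxima of $F_{c,d}$ and $F_{c',d'}$ on $M$.*

*b) $g$ and $g'$ are uniformly within $\ell$ of $g_0$ and $\mathbf 1_0$, both $h(c,d)$ and $h(c',d')$ exceed $1-\ell$, and $|s|,|t|<5\sqrt\ell/(1-\cos(2\pi/n))$.*

*c) The pair of functions $g(a)$, $g'(-a)$ on $\mathbf Z_n$ is rigid.*

*d) $\alpha$ and $\beta$ straddle.*

**Proof.** All four conditions are open, so one datum is enough. Start with $g=g_0$, $g'=\mathbf 1_0$ and $\kappa'=\kappa/\sqrt\ell$, and let $\kappa\to0$. Uniformly in $\psi$ and $\psi'$, we have $c\to g_0$ and $c'\to\mathbf 1_0$, both values of $h$ tend to 1, and
$$|s|\to\frac{2\sqrt\ell}{1-\cos(2\pi/n)},\qquad|t|\to\frac{\sqrt\ell}{1-\cos(2\pi/n)}.$$
This gives b). The only maximum of $F_{\mathbf 1_0,0}$ is $T$, which gives a) for Player Two.

The maxima of $F_{g_0,0}$ are the unitaries whose nonzero entries all have the form $U_{jj}$ or $U_{j+1,j}$. Columns $j$ and $j+1$ of such a matrix can overlap only in row $j+1$. So $U_{j+1,j}\ne0$ implies $U_{j+1,j+1}=0$, and hence $U_{j+2,j+1}\ne0$. Thus the maxima are $T$ and $XT$.

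Now $F_{c,d}(XU)=F_{c^+,\bar\omega d}(U)$, where $c^+(a)=c(a+1)$. Because $n\ge4$, we have $g_0(2)=0$, $g_0^+\in\mathcal C$ and $\gamma(g_0^+)=\ell\,\gamma(g_0)$. So Lemma 3.2 applies near both points, and the two candidates for the global maximum differ in value by
$$h(c,d)-h(c^+,\bar\omega d)=c(0)-c(1)+\tfrac12(1-\ell)\gamma(g_0)\kappa^2+O(\kappa^3).$$
Put $m'=m(c',d')$. By (3.4.1) and Lemma 3.2b),
$$c(0)-c(1)=m'(-1)-\ell\,m'(1)+O(\kappa^3)=(1-\ell)m'(1)+O(\kappa^3).$$
The difference in value is therefore positive for small $\kappa$. This gives a) for Player One.

Fix such a $\kappa$ and replace $g_0$ by $g_{\ell,\delta}$, with $\delta>0$ very small. By Lemmas 2.3 and 2.1 and the compactness of the circle, there is a nonempty open set $\mathcal O$ of quadruples $(g,g',\kappa,\kappa')$ on which a), b) and c) hold for all $\psi$ and $\psi'$.

It remains to arrange d). The equation $\beta=-\pi/n$ determines $\psi'$ as an analytic function of $(g,g',\kappa,\kappa',\psi)$ on the connected set $\mathcal B^2\times(-\kappa_0,\kappa_0)^2\times\mathbf R$. With this substitution, $\beta-\alpha$ is analytic on that set. At $g=c_*$ and $\kappa'=0$ it equals $\arg(y(c_*,d)/d)$, which is not identically zero by Lemma 3.3. So it is nonzero at some point lying over $\mathcal O$.

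At that point $\beta=-\pi/n\ne\alpha$. A small change in $\psi'$ moves $\beta$ to the side of $-\pi/n$ opposite $\alpha$. ∎

We can now finish the proof of Theorem 3.1. Choose a datum that satisfies both Lemma 3.5 and Lemma 3.6, and let $\mathbf G_1$ be its game. By 3.6a) and b), the pair $(U,V)=(U(c,d),U(c',d'))$ is an equilibrium of $\mathbf G_1^Q$ that pays each player more than $1-\ell$.

This equilibrium persists in all nearby games, whether or not they have the form (3.1.2). To see this, let $\mathcal K\subset M$ be the submanifold given by small circulant $K$. Take $\mathbf G$ near $\mathbf G_1$ and $x'\in\mathcal K$ near $V$. Player One's payoff against $x'$ is $C^2$-close to $F_{c,d}$. So it has a unique maximum $R_{\mathbf G}(x')$, which depends smoothly on $(\mathbf G,x')$. That payoff is invariant under conjugation by $X$, so the maximum lies in $\mathcal K$. Define $R'_{\mathbf G}$ in the same way for Player Two. The fixed points of
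$$(x,x')\mapsto\big(R_{\mathbf G}(x'),R'_{\mathbf G}(x)\big)$$
are equilibria.

Suppose the derivative of this map at $(U,V)$, for $\mathbf G=\mathbf G_1$, fixes a tangent vector. Through (3.1.3), that vector induces variations of $c,d,c',d'$ which satisfy (3.4.1) and leave $d/y'$ and $d'/y$ unchanged, to first order. By Lemma 3.5 the variations of $d$ and $d'$ vanish. By (3.4.1), so do those of $c$ and $c'$. The best responses are functions of these parameters, so the tangent vector is zero. The implicit function theorem now gives a fixed point near $(U,V)$ for every $\mathbf G$ near $\mathbf G_1$.

By 3.6c) and Lemma 2.1, the two payoff functions of $\mathbf G_1$ have the same spectrum. It consists of the characters $\omega^{ra}$ with $r\ne0$ and $\omega^{\pm(a+b)}$. By 3.6c), 3.6d), Lemma 2.4 and Remark 2.5, these characters are absent from both strategies in every Pauli equilibrium. Lemmas 2.2 and 2.1 therefore give a nonempty open set of rigid games in every neighborhood of $\mathbf G_1$.

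Finally, 3.6b) puts $\mathbf G_1$ within $O(\sqrt\ell)$ of the game whose payoffs are the indicator functions of $a\in\{-1,0,1\}$ and of $a=0$. The implied constant depends only on $n$. Take $\ell$ small, and move the payoffs into $(0,1)$ by an increasing affine map close to the identity. Theorem 3.1 follows. ∎

**4. When Both Players Opt Out.**

Landsburg observes [L, 4.2] that a player who unilaterally swaps his entangled penny for a private one gains nothing. Matters are different when both players do it.

**Theorem 4.1.** *Let $n\ge3$ and $\varepsilon>0$. There is a nonempty open set of rigid $n\times n$ games for which $\mathbf G^+$ has an equilibrium of efficiency greater than $1-\varepsilon$. In it, each player discards his penny and returns a fixed pure state.*

We begin with some preparation. If the players return unit vectors $f$ and $\bar e$, then $W=\sqrt n\,fe^*$, and (1.0.1) becomes
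$$E\chi=\langle f|A|f\rangle\,\overline{\langle e|A|e\rangle}.\tag{4.1.1}$$
Once one player has opted out, any channel used by the other amounts to returning a mixture of pure states. So mutual best responses among unit vectors form an equilibrium of $\mathbf G^+$. We call these *product equilibria*.

Put $z=\langle f|Z|f\rangle$ and $y=\langle f|X^{-1}|f\rangle$, and define $z',y'$ from $e$ in the same way. Let
$$H(c,d)=\tfrac12\big(\bar cZ+cZ^{-1}+\bar dX^{-1}+dX\big),$$
where now both $c$ and $d$ are complex numbers. In the game
$$P_1=\operatorname{Re}(\bar s_1\omega^a+\bar s_2\omega^b),\qquad P_2=\operatorname{Re}(t_1\omega^a+t_2\omega^b),\tag{4.1.2}$$
the payoffs are $\langle f|H(s_1z',s_2y')|f\rangle$ and $\langle e|H(t_1z,t_2y)|e\rangle$.

Again we choose the strategies first. Take nonzero $c,d,c',d'$ whose $n$-th powers are real. Suppose $H(c,d)$ and $H(c',d')$ have simple top eigenvalues $h$ and $h'$, with eigenvectors $f$ and $e$, and that $z,y,z',y'$ are nonzero. Then $(f,e)$ is a product equilibrium, with payoffs $h$ and $h'$, of the game (4.1.2) with
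$$s_1=c/z',\quad s_2=d/y',\quad t_1=c'/z,\quad t_2=d'/y.\tag{4.1.3}$$
Let $D>0$ be the derivative of $\det(\lambda-H(c,d))$ at $\lambda=h$. Regarding $z$ and $y$ as functions of $(c,d)$, put
$$J_1=1-\frac{2^{1-n}n^2c^n}{D\,\bar cz},\qquad J_2=1-\frac{2^{1-n}n^2d^n}{D\,\bar dy},\qquad J_3=\frac{\partial\log|y/z|}{\partial\log|d|}.$$
Define $J_1',J_2',J_3'$ from $(c',d')$ in the same way.

**Lemma 4.2.** *In this situation $\bar cz$, $\bar dy$, $\bar c'z'$ and $\bar d'y'$ are real. If $J_kJ_k'\ne1$ for $k=1,2,3$, then every sufficiently nearby $n\times n$ game has a product equilibrium near $(f,e)$.*

**Proof.** We use Chambers' relation [C]:
$$\det(\lambda-H(c,d))=p(\lambda,|c|,|d|)-2^{1-n}\operatorname{Re}(c^n+d^n)$$
for some polynomial $p$. To verify it, note that the determinant is homogeneous of degree $n$ in $\lambda,c,\bar c,d,\bar d$. Conjugation by $X$ and $Z$ shows that it is invariant under $c\mapsto\omega c$ and under $d\mapsto\omega d$. So the only monomials that depend on the arguments of $c$ and $d$ are $c^n,\bar c^n,d^n,\bar d^n$, and each has coefficient $-2^{-n}$.

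Let $\theta$ and $\psi$ be those arguments. Differentiating the eigenvalue gives
$$\bar cz=|c|\,h_{|c|}+ih_\theta,\qquad\bar dy=|d|\,h_{|d|}+ih_\psi .$$
Since $c^n$ and $d^n$ are real, Chambers' relation shows that $h_\theta$ and $h_\psi$ vanish, as do all mixed second derivatives involving $\theta$ or $\psi$. It also gives $Dh_{\theta\theta}=-2^{1-n}n^2c^n$ and $Dh_{\psi\psi}=-2^{1-n}n^2d^n$.

This proves the first claim, and shows that the derivative $J$ of $(\log z,\log y)$ with respect to $(\log c,\log d)$ is block diagonal. The two angular blocks are $J_1$ and $J_2$. The radial block factors through $\log|d/c|$, because rescaling $H$ does not change its eigenvectors. Hence
$$\det(I-J'J)=\prod_{k=1}^3(1-J_kJ'_k).$$

The derivative of the composite of the two best response maps has the same nonzero eigenvalues as $J'J$, so 1 is not among them. In nearby games the best responses are still simple top eigenvectors and vary smoothly in projective space. The implicit function theorem completes the proof. ∎

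**Proof of Theorem 4.1.** Put $\zeta=e^{i\pi/n}$. Take $(c,d)=(1,\kappa)$ and $(c',d')=(\zeta,\kappa'\zeta)$, with $\kappa$ and $\kappa'$ small and positive.

For $c$ near 1, the top eigenvector of $H(c,0)$ is $|0\rangle$, so $z(c,0)=1$. First order perturbation gives
$$y(1,d)=\frac{d}{1-\cos(2\pi/n)}+O(|d|^2).$$
Thus $h\to1$ and $(J_1,J_2,J_3)\to(0,1,1)$ as $\kappa\to0$.

The top eigenvalue of $H(\zeta,0)$ is $\cos(\pi/n)$, with eigenspace spanned by $|0\rangle$ and $|1\rangle$. The compression of $H(0,\zeta)$ to that plane has eigenvalues $\pm\frac12$. By Rellich's theorem, a Hermitian matrix that depends analytically on one real parameter has analytic eigenvalues and eigenvectors [K, II.6]. So $h'$ is simple for small $\kappa'>0$, and $e$ extends analytically to $\kappa'=0$, with value $(|0\rangle+\zeta|1\rangle)/\sqrt2$. As $\kappa'\to0$, therefore,
$$h'\to\cos(\pi/n),\qquad z'\to\zeta\cos(\pi/n),\qquad y'\to\zeta/2,\qquad J_3'\to0 .$$

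The formula for $J_2'$ shows that $J_2'\ne1$. So for fixed small $\kappa'$, the product $\prod(1-J_kJ_k')$ tends to $(1-J_2')(1-J_3')\ne0$ as $\kappa\to0$. The product is analytic in $(\kappa,\kappa')$, so it is nonzero on a dense set of small positive pairs. Choose such a pair with both $\kappa$ and $\kappa'/\kappa$ very small.

By (4.1.3), $s_2$ and $t_2$ are then close to 0, $s_1$ is close to $\bar\zeta/\cos(\pi/n)$, and $t_1$ is close to $\zeta$. The average payoffs are 0. The maximum payoffs are close to $1$ and $\cos(\pi/n)$, and so are $h$ and $h'$. Thus the efficiency exceeds $1-\varepsilon$. By Lemma 4.2, all nearby games also have product equilibria with efficiency above $1-\varepsilon$.

By the first claim of Lemma 4.2, the four angles $\arg s_k$ and $-\arg t_k$ are exactly $-\pi/n$. An arbitrarily small change in the coefficients makes both pairs straddle. Lemma 2.4, Remark 2.5 and Lemma 2.2 then show that our game is a limit of rigid games. By Lemma 2.1, each of its neighborhoods contains a nonempty open set of them. ∎

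**Corollary 4.1A.** *For the games of Theorem 4.1, $\mathbf G^Q$ has an equilibrium of efficiency greater than $(1-\varepsilon)/(n-1)$. In particular, efficiency greater than $(1-\varepsilon)/2$ occurs on a nonempty open set of rigid three-by-three games.*

**Proof.** Let $(f,e)$ be a product equilibrium, and choose unitaries with $U|0\rangle=f$ and $V|0\rangle=e$. Let the players use $UR$ and $R'V^*$, where $R$ and $R'$ are Haar distributed on the block diagonal group $U(1)\times U(n-1)$.

Averaging a traceless matrix $B$ over conjugation by this group gives $B_{00}\operatorname{diag}(1,-\frac1{n-1},\dots,-\frac1{n-1})$. So for every nontrivial $\chi$, the average of (1.0.1) is $1/(n-1)$ times (4.1.1). If Player One deviates to a unitary $U_1$, the same holds with $U_1|0\rangle$ in place of $f$, and similarly for Player Two. So these strategies form an equilibrium, in which each player's gain over the average is divided by $n-1$. ∎

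**Example 4.3.** Let $n=3$, let $(g(0),g(1),g(2))=(0,\,1+\delta,\,1)$, and put
$$P_1=g(a)+g(b),\qquad P_2=g(-a)+g(-b).$$
Both players want to avoid the move 0, and they disagree slightly about the other two. Every real function on $\mathbf Z_3$ is a constant plus a first harmonic. For small $\delta>0$, the angles of Lemma 2.4 lie just below and just above $\pi$. So every Pauli equilibrium pays the average, $(4+2\delta)/3$.

At $\delta=0$, both payoffs equal $\frac43-\frac23\operatorname{Re}(\omega^a+\omega^b)$. The top eigenvectors of $H(1,1)$ and $H(-1,-1)$ are
$$f\propto(1+\sqrt3,\,1,\,1),\qquad e\propto(0,\,1,\,-1).$$
They have $z=y=(1+\sqrt3)/4$ and $z'=y'=-\frac12$, so they form a product equilibrium. The characteristic polynomials are $\lambda^3-\frac32\lambda\mp\frac12$, which gives $J_1=J_2=3\sqrt3-5$ and $J_1'=J_2'=4$. Also $J_3'=0$, because $e$ is an eigenvector of both $H(1,0)$ and $H(0,1)$. So Lemma 4.2 applies.

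As $\delta$ decreases to 0, then, every Pauli equilibrium has payoffs tending to $\frac43$. Meanwhile $\mathbf G^+$ has equilibria with payoffs tending to $\frac43+\frac{1+\sqrt3}{6}\approx1.79$. By the proof of 4.1A, $\mathbf G^Q$ has equilibria with payoffs tending to $\frac43+\frac{1+\sqrt3}{12}\approx1.56$.

**5. Remarks.**

Our comparison is between exact Nash equilibria, and the open sets we construct may be small. If an equilibrium pays both players nearly their maxima, then so does some single outcome. The games of Theorems 3.1 and 4.1 therefore necessarily have good approximate Pauli equilibria.

A public lottery cannot help the players of a rigid addition game, since it only selects among Nash equilibria. A mediator who gives private advice can. He reproduces any quantum equilibrium by drawing its outcome, recommending an independent uniform $p$ to Player One, and recommending the difference to Player Two. A deviation then merely translates the outcome, which the quantum player could also have done. The quantum protocol reaches these outcomes with no private advice, starting from a state that does not depend on the game.

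We do not claim that the equilibria of 3.1 and 4.1A survive in $\mathbf G^+$, although those of 4.1 do. We also do not know whether $\mathbf G^Q$ can have equilibria of efficiency greater than $1/2$ when $\mathbf G$ is a rigid three-by-three game.
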